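# Discounted Dynamic Programming with Linear Costs Beyond the Fluid and Diffusion Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov decision processes whose state consists of a finite phase and $d$ stock levels confined to a convex cone. Stocks change by bounded amounts, the holding cost grows linearly, the phases communicate, and stock can be built up. Let $M_\beta$ be $1-\beta$ times the minimal discounted cost, and let $T=\beta/(1-\beta)$. Each system has a depth $k\in\{1,\dots,2d,\infty\}$, computable by linear programming. If $k=\infty$ then $M_\beta=O(\log T)$, and otherwise $M_\beta$ grows at least like a power of $T$. When $k$ is finite, $T^{-1/k}M_\beta$ converges to a positive constant, provided that either some positive workload cannot be reduced on average or rent is paid on the peak stock. The constant is the value of an explicit infinite linear program. With neither proviso the order $T^{1/k}$ remains correct for $k\le3$. It can fail for $k=4$, and the growth exponent can be exponentially small in $d$.

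## 1. Introduction

In an inventory or queueing system the holding cost is unbounded, but it changes by a bounded amount from one period to the next. This paper asks how the optimal discounted cost of such a system grows as the discount factor $\beta$ tends to one. We write $T=\beta/(1-\beta)$ for the effective horizon and $M_\beta$ for $1-\beta$ times the minimal cost. The model is specified in Section 2.

With finitely many states and actions $M_\beta$ converges, as Blackwell [5] showed. Harrison [9] extended the discounted theory to rewards with bounded expected increments, citing inventory systems as his motive. His estimate of the return gives only $M_\beta=O(T)$.

Two orders of growth within this range have since been studied in detail. Order $T$ is described by fluid control problems (see Bäuerle [4]). Order $T^{1/2}$ is described by the Brownian control problems of Harrison [10]. Convergence of optimal costs on that scale has been proved for various networks by Ata and Kumar [2], Budhiraja and Ghosh [6], and Atar, Castiel and Reiman [3].

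A separate literature concerns how long a controlled counter system can run before a counter is exhausted. Zuleger [13] showed that for deterministic systems this time has the order of an integer power of the initial stock $n$, or is exponential. Ajdarów [1] proved a stochastic analogue, accurate to within factors $n^{\pm\varepsilon}$.

We show that the fluid and diffusion scales begin an infinite sequence, and we prove a limit theorem on every scale of the sequence. Assuming that the phases communicate and that stock can be built up, we assign to a $d$-item system a depth $k\in\{1,\dots,2d,\infty\}$. Every positive integer is the depth of some system. The results are as follows.

* If $k=\infty$, then $M_\beta=O(\log T)$. If $k<\infty$, then $M_\beta$ lies between constant multiples of $T^{3^{-k}}$ and $T^{1/k}$ (Theorems 3, 5 and 7).
* Suppose $k<\infty$, and that some strictly positive measure of workload cannot be reduced on average. Then $M_\beta\sim\gamma T^{1/k}$, where $\gamma>0$ is the value of a linear program in smooth functions (Theorem 10). The same law holds for *every* system of finite depth if any positive rent is charged on the largest stock held so far (Corollary 11).
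* Without the workload condition or the rent, the order $T^{1/k}$ is still correct for $k\le3$ (Theorem 7). But for each $d\ge3$ there is a system of depth $2d-2$ with $M_\beta=O(T^\theta)$, where $\theta=\frac13(\frac23)^{d-2}<1/k$ (Theorem 12).

We know of no earlier limit theorem covering these scales. Ours does not contain the Brownian results cited, which allow renewal inputs and parameters varying with $T$.

The depth is defined in Section 3 by successive elimination of actions. This is a variant of the procedure in [13] and [1], and the idea of testing noise against a space of correctable directions is found in [1]. In Section 4 upper bounds for finite depth are obtained from the optimality inequalities alone, with no policy being constructed. Section 5 gives lower bounds. In Section 6 the limit is identified with a largest smooth subsolution, in the spirit of Fleming and Vermes [7], and subsolutions are smoothed as in Krylov [12]. The main difficulty is to produce correction terms on $k$ scales at once. We obtain them from the Ehrenpreis–Malgrange theorem on differential systems with constant coefficients. Section 7 contains the counterexamples.

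## 2. Definitions and assumptions

Let $I$ be a finite set of phases, and let $K\subset R^d$ be a closed convex cone with nonempty interior $\Omega$. A state is a pair $(i,x)$ with $i\in I$ and $x\in K\cap Z^d$. Thus $K=R^d$ permits backlogging, while the orthant describes queues. The phase may record a demand environment, machine setups or services in progress.

There is a finite set $A$ of actions. Action $a$ belongs to a phase $i(a)$. It produces a new phase $j$ and an increment $\xi\in Z^d$ of the stock. The law of $(j,\xi)$ has finite support and depends only on $a$, and $E_a$ denotes expectation under it. The action is available in $(i,x)$ if $i(a)=i$ and $x+\xi\in K$ almost surely.

The reward is $-c(x)$, where $c:R^d\to R$ is convex, positively homogeneous of degree one, and positive on $K\setminus\{0\}$. Hence $c$ is Lipschitz, subadditive, and comparable with $|x|$ on $K$.

A *flow* is a vector $y\in R_+^A$ satisfying the balance equations
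$$\textstyle\sum_a y_a\,(E_a g_j-g_{i(a)})=0\qquad\text{for all } g\in R^I .$$
Its *drift* is $b(y)=\sum_a y_aE_a\xi$, and it is *null* if $b(y)=0$.

**Assumptions.**

(i) The phases communicate: each can be reached from every other by transitions having positive probability under actions in $A$.

(ii) In each state $(i,0)$ some action is available, and some policy leads from $(i,0)$ with positive probability to a stock in $\Omega$.

These hold throughout. The following workload condition is imposed only where it is mentioned.

(iii) There is a vector $w$ with $w\cdot x>0$ on $K\setminus\{0\}$ and $w\cdot b(y)\ge0$ for every flow $y$.

Policies may be randomized and may depend on the history. Let $s_n=(i_n,X_n)$ and $a_n$ be the state and action at time $n\ge0$. Let $\sigma$ be independent of the process, with $P(\sigma=n)=(1-\beta)\beta^n$, so that $E\sigma=T$. Then
$$M_\beta(s)=\inf E[\,c(X_\sigma)\mid s_0=s\,].$$
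We take $\beta\ge\frac12$. The letters $C$ and $\varepsilon$ denote positive constants, independent of $\beta$, which may change from line to line.

Write $\Delta_aF(i,x)=E_aF(j,x+\xi)-F(i,x)$. The assumptions of [9] hold, so the optimality equation is valid and an optimal policy exists. In particular,
$$|M_\beta(i,x)-c(x)|\le CT, \tag{1}$$
$$\Delta_aM_\beta\ge T^{-1}(M_\beta-c)\quad\text{wherever } a \text{ is available.} \tag{2}$$
If $\tau\le\infty$ is a stopping time, $\nu=\min(\sigma,\tau)$, and $F$ grows at most linearly, then under any policy
$$\textstyle EF(s_\nu)-F(s_0)=E\sum_{n<\nu}\Delta_{a_n}F(s_n). \tag{3}$$

## 3. The depth of a system

A *class* is a nonempty set $D$ of actions whose phases are closed and communicate under the actions of $D$. Choosing actions uniformly shows that a class carries a strictly positive flow. Conversely, a nonzero flow is proportional to a stationary law of a finite chain, so its support splits into classes with disjoint sets of phases. By the maximum principle, on the phases of a class $D$,
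$$E_ag_j=g_{i(a)}\text{ for all }a\in D\quad\text{implies that } g \text{ is constant.} \tag{4}$$
For $B\subset A$, let $\Lambda(B)$ be the linear span of the drifts of flows supported in $B$.

We define sets $A_0=A_1=A\supset A_2\supset\cdots$, each the support of a flow. Put $\Lambda_0(i)=\Lambda_1(i)=R^d$. For $\ell\ge2$, if $i$ is a phase of a class $D'$ of $A_{\ell-1}$, put
$$\Lambda_\ell(i)=\Lambda(A_\ell\cap D').$$
Let $\Pi_{\ell,i}$ be the orthogonal projection on $\Lambda_\ell(i)^\perp$.

Consider a class $D$ of $A_\ell$, where $\ell\ge1$. The projection $\Pi=\Pi_{\ell,i}$ is the same for all its phases, and it annihilates the drift of every flow in $D$. Since one such flow is strictly positive, these flows span all signed solutions of the balance equations on $D$. By linear algebra there are vectors $h_i$ in the range of $\Pi$ such that
$$\xi'=\xi+h_j-h_{i(a)}\quad\text{satisfies}\quad E_a\Pi\xi'=0,\qquad a\in D. \tag{5}$$
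By (4) they are unique up to a common constant. Call $a\in D$ *quiet at stage $\ell$* if $\Pi\xi'=0$ almost surely. Define $A_{\ell+1}\cap D$ to be the union of the supports of all null flows carried by the quiet actions of $D$. This set is itself the support of a null flow.

The *level* of an action is $\ell(a)=\sup\{\ell:a\in A_\ell\}$, and the *depth* of the system is $k=\max_a\ell(a)$. Roughly, an action of level $\ell$ can be used $R^\ell$ times while the stock is kept of order $R$.

Call a class $D$ *stable* if it carries a strictly positive null flow and there are vectors $h_i$ with $\xi+h_j-h_{i(a)}\in\Lambda(D)$ almost surely for every $a\in D$.

**Lemma 1.** *Either $k\le2d$, or $k=\infty$ and there is a stable class.*

**Proof.** Suppose $a\in A_{2d+1}$. Let $D_\ell$ be the class of $A_\ell$ containing $a$, and write $\Lambda_\ell=\Lambda_\ell(i(a))$. Then
$$\Lambda_{\ell+1}\subset\Lambda(D_\ell)\subset\Lambda_\ell\subset\Lambda_{\ell-1},\qquad 1\le\ell\le2d+1 .$$
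Two consecutive members of the chain $\Lambda_0\supset\Lambda_2\supset\cdots\supset\Lambda_{2d+2}$ coincide, so for some $\ell$ the four spaces displayed are equal.

The actions of $D_\ell$ were quiet at stage $\ell-1$, which gives the second requirement for stability. (For $\ell=1$ it is trivial.) Since $A_{\ell+1}\cap D_\ell$ is the support of a null flow, every vector in $\Lambda_{\ell+1}$ is the drift of a flow in that set. We can therefore cancel the drift of a strictly positive flow on $D_\ell$ by adding another flow. Thus $D_\ell$ is stable.

Finally, let a stable class $D$ lie in $A_m$. Then $\Lambda(D)\subset\Lambda_m(i)$ on its phases. By (4), the projections of its vectors $h_i$ agree there, up to a constant, with the vectors in (5). So its actions are quiet and $D\subset A_{m+1}$. Hence $k=\infty$. ∎

The depth is thus found in at most $2d+1$ rounds of linear algebra and linear programming. It depends on neither $K$ nor $c$.

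## 4. Upper bounds on the optimal cost

**Lemma 2.** *For all states, $M_\beta(i,x)\le M_\beta(i,0)+c(x)$ and*
$$|M_\beta(i,x)-M_\beta(j,z)|\le C(1+|x-z|).$$

**Proof.** If $y\in K\cap Z^d$, a policy for $(j,z)$ can be copied from $(j,z+y)$. Hence
$$M_\beta(j,z+y)\le M_\beta(j,z)+c(y), \tag{6}$$
which includes the first assertion.

By concatenating paths supplied by (ii), we can go from $(i,0)$ with positive probability to the center of an arbitrarily large ball contained in $K$. By (i) we can continue to phase $j$, ending at the center of a unit ball contained in $K$. Fix such a path for each $i$. A *trial* consists of following it, with the current stock regarded as the origin, until it is completed (a success) or the process departs from it. Trials have bounded length, succeed with probability at least $\varepsilon$, and always have total increment in $K$.

From $(i,x)$, make trials until $\lceil|x-z|\rceil+1$ have succeeded. The duration $\tau$ has mean at most $C(1+|x-z|)$. At time $\tau$ the phase is $j$ and $X_\tau-z\in K$. By (6),
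$$M_\beta(i,x)\le E\big[(1-\beta^\tau)c(z)+\beta^\tau M_\beta(j,z)\big]+C(|x-z|+E\tau).$$
Since $1-\beta^\tau\le(1-\beta)\tau$, inequality (1) bounds the first term by $M_\beta(j,z)+CE\tau$. ∎

**Theorem 3.** *If $k=\infty$, then $M_\beta(s)=O(\log T)$ for each $s$ as $\beta\to1$. If also $K=R^d$, then $M_\beta(s)=O(1)$.*

**Proof.** Let $D$ be stable, with strictly positive null flow $y^0$. For $v\in\Lambda(D)$ with $|v|\le1$, there are flows $y^v$ on $D$, uniformly close to $y^0$, with drift $\varepsilon v$. Use the actions of each phase with probabilities proportional to $y^v$, ignoring $K$ for the moment. The mean displacement over $N$ periods is then $N\varepsilon v/\sum_ay^v_a+O(1)$, uniformly in $v$.

The vector $Z_n=X_n+h_{i_n}-X_0-h_{i_0}$ stays in $\Lambda(D)$. At the start of each block of $N$ periods choose $v=-Z/|Z|$, or $v=0$ if $Z=0$. For a large fixed $N$, the mean change of $|Z|$ over a block is at most $-1$ whenever $|Z|$ exceeds a fixed level. Bounded increments and such a drift imply $\sup_nE\exp(\theta|Z_n|)<\infty$ for some $\theta>0$ (Hajek [8]). Together with Lemma 2, this settles the case $K=R^d$.

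In general, start at a point of size $O(\log T)$ whose distance from the complement of $K$ is a large multiple of $\log T$. The probability that a prescribed action is unavailable before time $\sigma$ is then $O(T^{-4})$. If this happens, continue arbitrarily. Since $|X_\sigma|\le|X_0|+C\sigma$, the Schwarz inequality shows that this event contributes $O(1)$ to $Ec(X_\sigma)$. Apply Lemma 2. ∎

From now on $k$ is finite, and $t=T^{-1/k}$. For a vector $F=(F_i)$ of functions on $\Omega$ put
$$L_a^tF(u)=E_aF_j(u+t\xi)-F_{i(a)}(u).$$
This is defined on any compact subset of $\Omega$ once $t$ is small.

For a family of distributions, write $G^t=\mathcal O(t^m)$ if each compact subset of $\Omega$ has constants $C,N$ such that
$$|\langle G^t,\zeta\rangle|\le Ct^m\|\zeta\|_{C^N}$$
for all small $t$ and all test functions $\zeta$ supported in that set. We use three elementary facts.

1. The relation is preserved by differentiation and by translation through $tv$, for fixed $v$.
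2. If $\partial_vG^t=\mathcal O(t^m)$, then the Taylor expansion of $G^t(\cdot+tv)$ through order $n$ has remainder $\mathcal O(t^{m+n+1})$.
3. Suppose finitely many families of functions are locally bounded below by $-Ct^m$, and a combination of them with strictly positive coefficients is $\mathcal O(t^m)$. Then each, divided by $t^m$, is locally bounded in $L^1$, and so each is $\mathcal O(t^m)$.

The next lemma turns one-sided inequalities into two-sided estimates.

**Lemma 4.** *Let $F^t$ be measurable and locally bounded, uniformly in $t$. Suppose that locally $L_a^tF^t\ge-Ct^k$ for all $a$. Then $L_a^tF^t=\mathcal O(t^{\ell(a)})$ for all $a$.*

**Proof.** We omit the superscript $t$ and prove, for $\ell=1,\dots,k$,
$$L_aF=\mathcal O(t^\ell)\quad(a\in A_\ell),\qquad \partial_vF_i=\mathcal O(t^{\ell-1})\quad(v\in\Lambda_\ell(i)). \tag{7}$$
For $\ell=1$ the second assertion is trivial. Also $L_aF=E_aF_j-F_{i(a)}+\mathcal O(t)$. Summing against a strictly positive flow and using fact 3 gives the first.

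Assume (7) for some $\ell<k$. Let $D$ be a class of $A_\ell$, let $o$ be any one of its phases, and let $v\in\Lambda_\ell(o)$. Differentiate the first relation in (7) along $v$, and use the second to remove the translations. This gives
$$E_a\partial_vF_j-\partial_vF_{i(a)}=\mathcal O(t^\ell),\qquad a\in D.$$
By (4), each difference $g_j-g_o$ is a fixed linear combination of the forms $E_ag_j-g_{i(a)}$. Hence
$$\partial_vF_j=\partial_vF_o+\mathcal O(t^\ell)\quad\text{for all phases } j \text{ of } D. \tag{8}$$

Put $U_i(u)=F_i(u-th_i)$, with $h$ as in (5). If $a\in D$ is quiet, then $\xi'\in\Lambda_\ell(o)$. By (7), (8) and fact 2,
$$
\begin{aligned}
(L_aF)(\cdot-th_{i(a)})&=E_aU_j(\cdot+t\xi')-U_{i(a)}\\
&=E_aU_j-U_{i(a)}+t\,(E_a\xi')\cdot\nabla F_o+\mathcal O(t^{\ell+1}).
\end{aligned}
$$
For any flow $y$ on the quiet actions of $D$, the balance equations now give
$$\textstyle\sum_ay_a(L_aF)(\cdot-th_{i(a)})=t\,b(y)\cdot\nabla F_o+\mathcal O(t^{\ell+1}). \tag{9}$$

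Take first a null flow with support $A_{\ell+1}\cap D$. Since $\ell+1\le k$, fact 3 gives $L_aF=\mathcal O(t^{\ell+1})$ on that set. Take next an arbitrary flow in the same set. The left side of (9) is now known to be $\mathcal O(t^{\ell+1})$, so $b(y)\cdot\nabla F_o=\mathcal O(t^\ell)$. These drifts span $\Lambda_{\ell+1}(o)$, and the induction is complete. ∎

Define the rescaled cost by $W_i^t(u)=tM_\beta(i,\lfloor u/t\rfloor)$, the integer part being taken in each coordinate. On a compact subset of $\Omega$ all actions are available when $t$ is small, and (2) becomes
$$L_a^tW^t(u)\ge t^k\big(W^t_{i(a)}(u)-c(t\lfloor u/t\rfloor)\big). \tag{10}$$

**Theorem 5.** *If $k<\infty$, then $M_\beta(s)=O(T^{1/k})$ for each $s$.*

**Proof.** By Lemma 2, $F^t=W^t-tM_\beta(s)$ is locally bounded. Since $W^t\ge0$ and $L_a^t$ annihilates constants, (10) shows that Lemma 4 applies. Thus
$$L_a^tW^t=\mathcal O(t^{\ell(a)}). \tag{11}$$
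Choose $a$ of level $k$, and integrate (10) against a nonnegative test function of integral one. By (11), the resulting average of $W_{i(a)}^t$ is bounded above. It differs from $tM_\beta(s)$ by a bounded amount. ∎

## 5. Lower bounds on the optimal cost

We attach two functions of the state to each stage $\ell$. The first is
$$z_\ell(i,x)=\Pi_{\ell,i}x+h_i$$
on the phases of $A_{\ell-1}$, where $h$ is given by (5) and is zero off the phases of $A_\ell$. On the remaining phases put $z_\ell=0$. Actions in $A_{\ell-1}$ change $z_\ell$ by bounded amounts. For actions in $A_\ell$ the change has mean zero, and it vanishes almost surely exactly when the action is quiet.

The second comes from Farkas' lemma, applied to the quiet actions of each class $D$ of $A_\ell$. There is a function $f_\ell(i,x)=w_D\cdot x+g_i$ on the phases of $D$ such that, for quiet $a\in D$,
$$\Delta_af_\ell=0\ \text{ if } a\in A_{\ell+1},\qquad \Delta_af_\ell\ge1\ \text{ if } a\notin A_{\ell+1}.$$
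Put $f_\ell=0$ off the phases of $A_\ell$.

Fix a policy and a stopping time $\tau$, and let $\nu=\min(\sigma,\tau)$. Put $N_{-1}=0$ and
$$N_\ell=1+E\,\#\{n<\nu:\ell(a_n)\le\ell\},\qquad \Theta_R=E\,\#\{n<\nu:|X_n|>R\}.$$
Thus $N_0=1$ and $N_k=1+E\nu$.

**Lemma 6.** *For $1\le\ell\le k$ and $R\ge1$,*
$$N_\ell\le C(RN_{\ell-1}+R^2N_{\ell-2}+\Theta_R),$$
*where $C$ depends only on the system. In particular, if $\tau$ is the first time that $|X_n|>R$, then $N_\ell\le CR^\ell$.*

**Proof.** Choose $B$, independent of $R$, so that $|z_\ell|$ and $|f_\ell|$ are at most $BR$ at every state with $|x|\le R$ and at its successors. Let $\rho$ and $\chi$ be smooth with compact support, with $\rho(v)=|v|^2$ for $|v|\le B$ and $\chi(r)=r$ for $|r|\le B$. Put
$$F_1=R^2\rho(z_\ell/R),\qquad F_2=R\chi(f_\ell/R).$$

For $a\in A_\ell$, Taylor's formula gives
$$\Delta_aF_1\ge\varepsilon\,1\{a\text{ is not quiet}\}-C\,1\{|x|>R\}.$$
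For $a\in A_{\ell-1}$ we have $\Delta_aF_1\ge-CR$, and always $|F_1|\le CR^2$. For $\ell\ge2$, (3) therefore bounds the expected number of uses of non-quiet actions of $A_\ell$ by $C(RN_{\ell-1}+R^2N_{\ell-2}+\Theta_R)$. For $\ell=1$ there are no such actions.

For quiet $a\in A_\ell$,
$$\Delta_aF_2\ge1\{a\notin A_{\ell+1}\}-C\,1\{|x|>R\}.$$
For the other actions of $A_\ell$ we have $\Delta_aF_2\ge-C$, and always $|F_2|\le CR$. A second use of (3) gives the same bound for the quiet actions of level $\ell$.

The last assertion follows by induction, since then $\Theta_R=0$. ∎

**Theorem 7.** *Let $k<\infty$, fix $s$, and let $\beta$ be sufficiently near one.*

(a) $M_\beta(s)\ge\varepsilon T^{3^{-k}}$.

(b) *If (iii) holds, then $M_\beta(s)\ge\varepsilon T^{1/k}$.*

(c) *If $k\le3$, then $M_\beta(s)\ge\varepsilon T^{1/k}$ whether or not (iii) holds.*

**Proof.** By Lemma 2 we may start with zero stock. Use an optimal policy and put $J=1+Ec(X_\sigma)$. When $\tau=\infty$,
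$$\Theta_R=T\,P(|X_\sigma|>R)\le CTJ/R. \tag{12}$$

(a) Take $\tau=\infty$ and $Q=(1+T)J$, so that $N_\ell\le Q$. Lemma 6 gives $N_\ell\le C(R^2N_{\ell-1}+Q/R)$. With $R=(Q/N_{\ell-1})^{1/3}$ this reads
$$N_\ell/Q\le C(N_{\ell-1}/Q)^{1/3}.$$
Hence $1/J=N_k/Q\le CQ^{-3^{-k}}\le CT^{-3^{-k}}$.

(b) By (iii) and Farkas' lemma, there are $g_i\ge0$ such that $\omega(i,x)=w\cdot x+g_i$ has $\Delta_a\omega\ge0$ for every $a$. Let $\tau$ be the first time that $|X_n|>R$. By (3), $E\omega(s_\nu)\le E\omega(s_\sigma)\le CJ$. Since $\omega\ge\varepsilon|x|$,
$$P(\tau\le\sigma)\le CJ/R. \tag{13}$$
This holds from any initial state. Take $R$ to be a multiple of $J$ large enough that the right side is at most $\frac12$. Then $E\nu=T\,P(\sigma<\tau)\ge T/2$, while Lemma 6 gives $E\nu\le CR^k$.

(c) Take $\tau=\infty$. It suffices to prove
$$T\le C(R^k+\Theta_R)\qquad\text{for all } R\ge J, \tag{14}$$
since by (12) the last term can be absorbed when $R$ is a large multiple of $J$. Applying (3) to $f_1$ gives $N_1\le CJ\le CR$. This proves (14) for $k=1$, and with Lemma 6 it proves (14) for $k=2$.

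Let $k=3$ and put $p=(z_2,f_2)$. Choose $B$ so that $|p|\le BR$ at states with $|x|\le R$ and their successors, and so that actions of $A_2$ change $p$ by at most $B$. Let $\zeta_r$ be a smooth cutoff with values in $[0,1]$, equal to one on the ball of radius $rB$ and zero outside that of radius $(r+1)B$. We make three counts, "quiet" referring to stage 2.

First apply (3) to $R(R^2+|z_2|^2)^{1/2}$. This function is convex in $z_2$, changes by at most $CR$ under any action, and has mean at most $CR^2$ at time $\sigma$. Its mean change is at least $\varepsilon$ when a non-quiet action of $A_2$ is used with $|z_2|\le5BR$. The expected number of such uses is therefore at most $CR^2$.

Next use $R\tilde\chi(f_2/R)\zeta_3(z_2/R)$, where $\tilde\chi$ is smooth, nondecreasing, the identity on $[-4B,4B]$, and constant near $\pm\infty$. A quiet action fixes $z_2$, so the mean change under it is at least
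$$1\{a\notin A_3,\ |p|\le3BR\}-CR^{-1}1\{|x|>R\}.$$
Other actions of $A_2$ contribute at least $-C$, and contribute nothing if $|z_2|>5BR$. Actions of level one contribute at least $-CR$. Together with the first count, this shows that actions of level two are used at states with $|p|\le3BR$ at most $C(R^2+\Theta_R/R)$ times in expectation.

Finally repeat the proof of Lemma 6 for $\ell=3$, with $F_1$ and $F_2$ multiplied by $\zeta_1(p/R)$. The estimates for $a\in A_3$ are unchanged, because under these actions $p$ has bounded increments of mean zero. Actions of level two contribute at least $-CR$, and now contribute nothing if $|p|>3BR$. Thus the expected number of uses of $A_3$ is at most
$$C\{R(R^2+\Theta_R/R)+R^2N_1+\Theta_R\}\le C(R^3+\Theta_R).$$
The remaining uses of level two number at most $\Theta_R$ in expectation. Adding the counts gives (14). ∎

## 6. The rescaled cost converges

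For a smooth $\varphi=(\varphi_i)$ define
$$P_{a,0}\varphi=E_a\varphi_j-\varphi_{i(a)},\qquad P_{a,n}\varphi=\frac1{n!}E_a(\xi\cdot\nabla)^n\varphi_j\quad(n\ge1).$$
For a sequence $\Phi=(\varphi^0,\dots,\varphi^k)$ of such vectors on $\Omega$, put
$$\textstyle G_{a,n}\Phi=\sum_{m=0}^nP_{a,n-m}\varphi^m .$$
This is the coefficient of $t^n$ in the Taylor expansion of $L_a^t\sum_mt^m\varphi^m$. Consider the linear constraints
$$
\begin{aligned}
G_{a,n}\Phi&=0 &&\text{for } 0\le n<\ell(a),\\
G_{a,\ell(a)}\Phi&\ge0 &&\text{if } \ell(a)<k,\\
G_{a,k}\Phi&\ge\varphi^0-c &&\text{if } \ell(a)=k .
\end{aligned}\tag{15}
$$
By (4), the equations with $n=0$ make $\varphi^0$ independent of the phase, and we treat it as a single function. Call $\Phi$ *feasible* if it satisfies (15), $\varphi^0$ is Lipschitz, and $\varphi^0-c$ is bounded above. Extend $\varphi^0$ to $K$ by continuity, and set
$$V(u)=\sup\{\varphi^0(u):\Phi\text{ feasible}\},\qquad u\in K .$$

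We need the following result (see Hörmander [11], Section 7.6).

*Ehrenpreis–Malgrange theorem. Let $\Omega$ be open and convex, let $P$ be a matrix of polynomials, and let $g$ be a vector of smooth functions on $\Omega$. The system $P(\partial)\Phi=g$ has a smooth solution on $\Omega$ if and only if $q(\partial)g=0$ for every row $q$ of polynomials with $qP=0$.*

In the next two lemmas $(i,x_t)$ are states with $tx_t\to u_0\in K$.

**Lemma 8.** $\limsup\, tM_\beta(i,x_t)\le V(u_0)$.

**Proof.** Pass to a sequence along which the upper limit is attained. By Lemma 2 and Theorem 5, we may assume that all the $W_j^t$ converge locally uniformly on $\Omega$ to one Lipschitz function $f$. Then $f-c$ is bounded above, and the continuous extension of $f$ takes at $u_0$ the value of the upper limit.

By (10), (11) and fact 3, we may also assume that $t^{-\ell(a)}L_a^tW^t$ converges in distributions to a signed measure $g_a$. From (10),
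$$g_a\ge0\ \text{ if } \ell(a)<k,\qquad g_a\ge f-c\ \text{ if } \ell(a)=k. \tag{16}$$

We claim that the system
$$\varphi_j^0=f\ \ (j\in I),\qquad G_{a,n}\Phi=0\ \ (n<\ell(a)),\qquad G_{a,\ell(a)}\Phi=g_a \tag{17}$$
satisfies all its compatibility conditions. A relation among its left sides consists of operators $q_{a,n}$, for $0\le n\le\ell(a)$, and a row $r=(r_j)$ of operators, all with constant coefficients, such that the coefficient of each $\varphi^m$ vanishes:
$$\textstyle\sum_a\sum_{n=m}^{\ell(a)}q_{a,n}P_{a,n-m}+1\{m=0\}\,r=0,\qquad 0\le m\le k. \tag{18}$$
Since $W^t=\mathcal O(1)$, Taylor's formula gives
$$\textstyle t^{-n}L_a^tW^t=\sum_{m=0}^nt^{-m}P_{a,n-m}W^t+\mathcal O(t).$$
Apply $q_{a,n}$, sum, and use (18). This yields
$$\textstyle\sum_{a,n}q_{a,n}\,t^{-n}L_a^tW^t+rW^t=\mathcal O(t).$$
By (11), the terms with $n<\ell(a)$ tend to zero. In the limit $\sum_aq_{a,\ell(a)}g_a+\sum_jr_jf=0$, which is the required condition.

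Let $\rho$ be a smooth probability density with compact support in $\Omega\cap\{|z|<\eta\}$. Replace $f(u)$ by $\int f(u+z)\rho(z)\,dz$, and smooth each $g_a$ in the same way. The new data are smooth on $\Omega$ and remain compatible. Hence (17), with these data, has a smooth solution $\Phi$, which may be taken real.

Smoothing changes $f$ and $c$ by at most $C\eta$, and every $P_{a,n}$ annihilates constants. By (16), subtracting $C\eta$ from $\varphi^0$ therefore makes $\Phi$ feasible. So $V(u_0)\ge f(u_0)-C\eta$, and $\eta$ is arbitrary. ∎

**Lemma 9.** *If (iii) holds, then $\liminf\, tM_\beta(i,x_t)\ge V(u_0)$.*

**Proof.** Let $\Phi$ be feasible. For small $z\in\Omega$, replace $\Phi(u)$ by $\Phi(u+z)$ and subtract $c(z)$ from $\varphi^0$. This changes $\varphi^0(u_0)$ arbitrarily little. We may thus suppose that $\Phi$ is smooth and satisfies the feasibility conditions on the convex set $\Omega-z$, which contains all points within a fixed distance of $K$. Constants may now depend on $\Phi$.

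We first show that, for small $t$ and all states,
$$\varphi^0(tx)\le tM_\beta(j,x)+C. \tag{19}$$
For $k=1$ this follows from (1). For $k\ge2$ we have $G_{a,1}\Phi\ge0$ for all $a$. Summing against a flow $y$ gives $b(y)\cdot\nabla\varphi^0\ge0$.

Let $y'_a$ be the expected number of uses of $a$ before time $\sigma$ under an optimal policy from $(j,x)$. By (3), $EX_\sigma=x+\sum_a y'_aE_a\xi$, and $y'$ satisfies the balance equations up to a bounded error. Correct this error by a bounded vector, and then add a bounded multiple of a strictly positive flow. We obtain a flow $y$ with $|x+b(y)-EX_\sigma|\le C$. Since $EX_\sigma\in K$, the segment from $tx$ to $tx+tb(y)$ lies in $\Omega-z$ for small $t$. Therefore
$$\varphi^0(tx)\le\varphi^0(tx+tb(y))\le c(tEX_\sigma)+C\le tEc(X_\sigma)+C,$$
which is (19).

Now fix $R>1+|u_0|$ and use an optimal policy from $(i,x_t)$. Let $\tau$ be the first time that $|X_n|>R/t$, and put $\Psi(j,x)=\sum_mt^m\varphi_j^m(tx)$. For $|x|\le R/t$, Taylor's formula and (15) give
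$$\Delta_a\Psi\ge t^k(\varphi^0-c)(tx)-C_R\,t^{\ell(a)+1}.$$
When $\ell(a)<k$, the first term on the right has been absorbed in the second.

By Lemma 6, an action of level $\ell$ is used at most $C(R/t)^\ell$ times before $\nu$ in expectation. The error terms thus have total mean $O(t)$ for fixed $R$. Also, for any function $H$,
$$\textstyle t^kE\sum_{n<\nu}H(X_n)=E[H(X_\sigma);\,\sigma<\tau].$$
Apply (3) to $\Psi$, which equals $\varphi^0(tx)+O(t)$ at all states visited up to time $\nu$. We obtain
$$\varphi^0(tx_t)\le E[c(tX_\sigma);\,\sigma<\tau]+E[\varphi^0(tX_\tau);\,\tau\le\sigma]+O(t).$$
By (19) and the lack of memory of $\sigma$, the second expectation is at most
$$E[c(tX_\sigma);\,\tau\le\sigma]+C\,P(\tau\le\sigma).$$
By (13), Lemma 2 and Theorem 5, $P(\tau\le\sigma)\le C/R$, with $C$ independent of $R$. Hence
$$\varphi^0(u_0)\le\liminf tM_\beta(i,x_t)+C/R.$$
Let $R\to\infty$. ∎

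**Theorem 10.** *Suppose that (i)–(iii) hold and the depth $k$ is finite. If $(i,x_\beta)$ are states with $T^{-1/k}x_\beta\to u$ as $\beta\to1$, then*
$$T^{-1/k}M_\beta(i,x_\beta)\to V(u).$$
*Moreover $0<V(0)<\infty$. Thus the minimal discounted cost from any fixed state is asymptotic to $V(0)(1-\beta)^{-1-1/k}$.*

**Proof.** Combine Lemmas 8 and 9 with Theorems 5 and 7(b). ∎

**Corollary 11.** *Suppose only that (i) and (ii) hold and $k$ is finite. Let the cost in period $n$ be*
$$c(X_n)+\kappa\max_{m\le n}|X_m|,\qquad \kappa>0.$$
*Then the minimal discounted cost from any fixed state is asymptotic to $\gamma(1-\beta)^{-1-1/k}$, for some $\gamma\in(0,\infty)$ independent of the state.*

**Proof.** Add a coordinate $x_0$ representing storage capacity. Use the cone $\{(x,x_0):x\in K,\ |x|\le x_0\}$ and the cost $c(x)+\kappa x_0$. Let $B$ be an integer exceeding every $|\xi|$. Each action is given two versions, one leaving $x_0$ fixed and one increasing it by $B$.

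The enlarged system satisfies (i) and (ii), and (iii) holds with workload $x_0$. The versions which increase $x_0$ belong to no null flow, so the sets $A_\ell$ for $\ell\ge2$, and hence the depth, are unchanged.

Capacity is always at least $\max_{m\le n}|X_m|$. Conversely, any policy of the original system can be followed with capacity exceeding this maximum by a bounded amount: expand whenever $x_0<|x|+B$. The two normalized optimal costs therefore differ by $O(1)$, and Theorem 10 applies. ∎

**Example.** Let $K=\{0\le x_2\le x_1\}$ and $c(x)=x_1$, with two phases $\pm$. We think of $x_2$ as the content of a store of size $x_1$. In phase $\pm$ there are three actions:

* add one to $x_1$;
* change phase, which adds a fair random sign to $x_1$;
* add $\pm1$ to $x_2$.

Their levels are 1, 2 and 3, and (i)–(iii) hold.

The equations in (15) say that $\varphi^0$ and $\varphi^1$ depend only on $u_1$. With $\varphi^0=u_1+\psi(u_1)$, the inequalities are
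$$\psi'\ge-1,\qquad |\varphi^2_+-\varphi^2_-|\le\tfrac12\psi'',\qquad \pm\partial_2\varphi^2_\pm\ge\psi .$$
Integration over $0<u_2<u_1$ gives $\psi''\ge2u_1\psi$.

Let $\psi_*$ be the multiple of the Airy function $\mathrm{Ai}(2^{1/3}u_1)$ with $\psi_*'(0)=-1$. It is feasible, with $\varphi^2_\pm=\pm(u_2-u_1/2)\psi_*$. If a feasible $\psi$ had $\psi(0)>\psi_*(0)$, then $\psi-\psi_*$ would be convex, increasing and unbounded, which is impossible. Hence
$$M_\beta(s)\sim\frac{\Gamma(1/3)}{6^{1/3}\,\Gamma(2/3)}\;T^{1/3}.$$

## 7. Holding costs alone can give smaller exponents

Assumption (iii), or the rent, makes it expensive to let the stock become large even briefly. Otherwise the controller may gamble on a random walk returning to zero, accepting rare large excursions in order to save corrective actions. We show that this can change the exponent.

Let $d\ge2$, $K=R^d$ and $c(x)=\sum_m|x_m|$. The phases are $(j,\pm)$ for $2\le j\le d$. There are two kinds of action.

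* A *run* in phase $(j,\pm)$ adds $\pm1$ to $x_j$ and keeps the phase.
* A *changeover of type $m$*, for $1\le m<d$, leads from any phase with $j>m$ to any chosen phase with $j>m$, possibly the same one. It adds one to $x_1$ if $m=1$, and adds a fair random sign to $x_m$ if $m\ge2$.

**Theorem 12.** *This system has depth $2d-2$. For $d\ge3$ and each $s$,*
$$M_\beta(s)=O(T^\theta),\qquad \theta=\tfrac13\big(\tfrac23\big)^{d-2}.$$
*In particular, for $d=3$ the depth is four and $M_\beta(s)=O(T^{2/9})$.*

**Proof.** We check by induction that $A_{2m-1}$ consists of the runs with $j>m$ and the changeovers of types at least $m$, and that $A_{2m}$ is obtained from it by deleting type $m$. The vectors $h_i$ may be taken to be zero throughout.

Type 1 lies in no null flow, whereas all other actions do. This gives $A_2$. Since $A_{2m-1}$ is a single class, $\Lambda_{2m}$ is spanned by the coordinate directions beyond $m$, and all of $A_{2m}$ is quiet. However, the two runs with $j=m+1$ now form separate classes with nonzero drift, so they are deleted. If any actions remain, direction $m+1$ is absent from $\Lambda_{2m+1}$, and exactly the changeovers of type $m+1$ are deleted next. The last nonempty set is $A_{2d-2}$.

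Now let $d\ge3$ and put
$$n=\lceil T^\theta\rceil,\qquad r_m=n^{3(3/2)^{d-1-m}},\qquad H_m=\lceil r_m^{1/2}\rceil .$$
Thus $r_{d-1}=n^3$, $r_{m-1}=r_m^{3/2}$ and $r_1\ge T$.

The policy proceeds in cycles, each beginning in phase $(d,+)$ with $x_2=\cdots=x_d=0$. First, $n^2$ times over, run $x_d$ up to $n$ and back to zero, using changeovers of type $d-1$ and returning to phase $(d,+)$. Then *clear* item $d-1$.

To clear item $m\ge2$, repeat changeovers of type $m$ within phase $(d,+)$ until $x_m=0$ or $|x_m|\ge H_m$. In the first case the cycle ends. In the second, make a changeover of type $m-1$, run $x_m$ to zero, and return to $(d,+)$ by another changeover of type $m-1$. Then clear item $m-1$ if $m>2$, and end the cycle if $m=2$.

For $m\ge2$, let $\mu_m$ be the mean of $|x_m|$ when its clearing begins, counted as zero if the cycle ends earlier. Let $\mu_1$ be the mean increase of $x_1$ in a cycle. Then $\mu_{d-1}\le2n$. The gambler's ruin formula gives $\mu_{m-1}\le2\mu_m/H_m$. Hence
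$$\mu_m\le Cn^4/r_m,\qquad 1\le m\le d-1 .$$

We now bound the cost of a cycle.

* The first part lasts $O(n^3)$ periods, and in each the mean cost of items $2,\dots,d$ is $O(n)$.
* A fair walk started at distance $q<H$ from zero reaches zero or distance $H$ in mean time at most $qH$. The mean cost of clearing item $m$, including the run back and the case $q\ge H_m$, is thus at most $C(\mu_mH_m^2+n^2)\le Cn^4$.
* The increase of $x_1$ causes a mean discounted cost, over the entire future, of at most $\mu_1(1+T)\le Cn^4$.

Each cycle is therefore charged at most $Cn^4$ in expectation. Cycles begin at least $n^3$ periods apart, and $n^3=O(T)$. Starting with zero stock, the total discounted cost is at most
$$Cn^4/(1-\beta^{n^3})\le CnT.$$
Lemma 2 extends the bound to every initial state. ∎

## 8. Additional remarks

If the changeovers of type 1 in Section 7 also add a fair random sign, every level increases by one and the depth is $2d-1$. Adding a third phase for item $d$, whose run adds a fair random sign to $x_d$, gives depth $2d$. A single action with nonzero drift has depth one. So the bound in Lemma 1 is attained, and every exponent $1/k$ occurs in Corollary 11.

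With rent, the smallest positive growth exponent of a $d$-item system is therefore $1/(2d)$. Without rent, Theorem 7(a) shows that a system of finite depth has cost $M_\beta$ of order at least $T^{9^{-d}}$, and Theorem 12 shows that an exponentially small power is unavoidable in such a bound.

Bounded ordering, setup or operating costs change $M_\beta$ by $O(1)$, so they may be added without affecting the asymptotic results.

For finite depth with neither (iii) nor a rent, we have proved only bounds. They determine the order of $M_\beta$ when $k\le3$. For $k\ge4$ we do not know whether $\log M_\beta/\log T$ must converge.
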